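\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Non-zero Sum Stochastic Differential Games with Asymmetric Delayed Information: a Fourth-Root Law for Separated Volatility Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We determine how much of a Nash equilibrium survives when the two players of a nonlinear, possibly degenerate stochastic differential game in $\R^n$ observe the noise and each other's controls with delays $h_1$ and $h_2$. The coefficients are bounded, continuous, and Lipschitz in the state. Volatility controls enter additively, separately from all other controls. If both players have one, they act on independent noises through coefficients that are $1/2$-H\"older in time. Put $\varrho_i=(nh_i)^{1/4}$ if player $i$ has a volatility control, and $\varrho_i=h_i^{1/2}$ otherwise. We prove that every equilibrium of the undelayed game can be converted into a $C(\varrho_1+\varrho_2)$-equilibrium of the delayed game, with costs changed by at most the same amount. The constant depends only on the horizon and on the bounds for the data. When only player 1 controls the volatility, the order $(nh_1)^{1/4}+h_2^{1/2}$ is optimal, jointly in $n\ge5$, small $nh_1$ and $h_2\le1$. Optimality refers to the worst case over games with fixed bounds and no prescribed modulus of continuity in time.

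\section{Introduction}

The theory of non-zero sum differential games goes back to Starr and Ho \cite{SH}. In the {\it linear-quadratic} (LQ) stochastic case, equilibria are described by forward-backward equations and Riccati equations, see Hamad\`ene \cite{Ham} and Sun and Yong \cite{SY}. For nonlinear systems, Fleming and Souganidis \cite{FS} established the value of zero-sum games, and Buckdahn et al.\ \cite{BCR} characterized the Nash equilibrium payoffs of non-zero sum games. In these works a player may react as quickly as he wishes.

In applications information arrives late. Saporito and Zhang \cite{SZ} showed that control with delayed information leads to a master equation even for one player, and Bank and Dolinsky \cite{BD} found a small-delay scaling limit in a hedging problem. Ye and Shi \cite{YS} considered two players with different delays. For LQ games with controlled diffusion they obtained a state-estimate feedback equilibrium, provided that a system of Riccati equations is solvable. Li et al.\ \cite{LQD} treat a related discrete-time game. For repeated games and for games on graphs, Fudenberg et al.\ \cite{FIK} and Berwanger and van den Bogaard \cite{BB} carry equilibria over to delayed monitoring.

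The model of \cite{YS} raises a question which does not depend on the LQ structure. How far can the delays $h_1,h_2$ move the equilibria, and how do the two delays compare? The closest quantitative results concern one player whose control is constant on intervals of length $h$. For degenerate diffusions, Krylov \cite{Kry} bounded the loss by $Ch^{1/6}$, and Jakobsen et al.\ \cite{JPR} by $Ch^{1/4}$. Their proofs use the convexity of the Bellman equation, which games do not have.

We answer the question for games with bounded Lipschitz coefficients in which the players are {\it separated} in the sense of Section 2. The bound is $(nh_i)^{1/4}$ for a player who controls the volatility and $h_i^{1/2}$ for a player who controls only the drift (Theorem \ref{upper}). No ellipticity, convexity or Isaacs condition is needed, and the given equilibrium may be arbitrarily irregular. If only player 1 controls the volatility, and no modulus of continuity in time is prescribed, the bound is attained up to an absolute factor (Theorem \ref{lower}). In the worst case, therefore, a delay $h$ in a volatility control does as much damage as the much longer delay $\sqrt{nh}$ in a drift control. To our knowledge, neither bound has appeared in the literature. The LQ model of \cite{YS} is not itself covered, since its coefficients are unbounded and both players act on the same noise.

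The delayed players run a virtual copy of the undelayed game. Drifts are matched by the extremal shift rule of Krasovskii and Subbotin \cite{KS}, which Averboukh \cite{Ave} has used to construct approximate equilibria. Deviations are answered by threats, as in \cite{BCR}. Volatilities cannot be matched by extremal shift. For them we construct a virtual Brownian motion which is known ahead of time and has almost the same stochastic integral as the real one. This uses the completion of a martingale by a conditionally Gaussian variable, a device familiar from Bolthausen \cite{Bol}. It is related in spirit to the insider's strategy in Back \cite{Back} and to the Gaussian fixed point walk of Liu et al.\ \cite{LSS}. The construction is restarted after each period of length $\tau$, so that the opponent's moves can be taken into account. Balancing the errors $\sqrt{\tau}$ and $\sqrt{nh/\tau}$ gives the fourth root.

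Section 2 sets up the game. Section 3 contains the construction and the two bounds. Section 4 lists some open questions.

\textit{Notations}: A prime denotes transposition, and $|\cdot|$ is the Euclidean or Frobenius norm. The process $w$ is a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\F_t\}$, and $\F_t=\F_0$ for $t<0$. We write $\varphi_\Lambda$ for the density of $N(0,\Lambda)$. Spaces of control paths carry the topology of convergence in Lebesgue measure.

\section{Problem formulation}

Player $i\in\{1,2\}$ chooses $v_i=(a_i,\pi_i)\in U_i=A_i\times\Pi_i$, where $A_i,\Pi_i$ are nonempty compact subsets of Euclidean spaces. His opponent is always denoted by $k=3-i$. The state $x(\cdot)\in\R^n$ satisfies
\begin{equation}\label{sde}
dx(t)=b(t,x(t),v_1(t),v_2(t))dt+\sigma(t,x(t),\pi_1(t),\pi_2(t))dw(t),\qquad x(0)=x_0,
\end{equation}
and player $i$ minimizes
\begin{equation}
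J_i=\E\bigg[\int_0^Tf_i(t,x(t),v_1(t),v_2(t))dt+g_i(x(T))\bigg].
\end{equation}
We call $\pi_i$ the {\it volatility control}. Player $i$ is a {\it drift player} if $\Pi_i$ is a single point. The standing assumption is the following.

\smallskip
\noindent{\bf (H)} The functions $b,\sigma,f_i$ are continuous and bounded by $K$. The functions $b,\sigma,f_i,g_i$ are $K$-Lipschitz in $x$.
\smallskip

A control $v_i$ is {\it admissible} if it is progressively measurable and $\pi_i$ has a.s.\ c\`adl\`ag paths. For $h\ge0$, let $\U_i(h)$ be the set of admissible controls which are progressively measurable for $\{\F_{t-h}\}$.

We use pathwise strategies, in the spirit of Cardaliaguet and Rainer \cite{CR}. A {\it strategy} of player $i$ is a Borel map $\alpha_i$ from pairs of paths $(w,v_k)$ to paths $v_i$ with two properties. It turns admissible controls into admissible controls. For some $h'>0$ and all $t$, its output on $[0,t]$ depends only on $w|_{[0,t]}$ and $v_k|_{[0,(t-h')^+]}$. The lag $h'$ may be arbitrarily small and enters no estimate. It ensures, by induction on intervals of length $h'$, that two strategies determine a unique pair of controls. Open-loop controls are particular strategies. A strategy has {\it delay} $h$ if its output on $[0,t]$ depends only on $(w,v_k)|_{[0,(t-h)^+]}$. We write $J_i(\alpha_k,v_i)$ and $J_k(\alpha_k,v_i)$ for the costs when $\alpha_k$ is played against $v_i$.

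\smallskip
\noindent\textbf{Problem G$(h_1,h_2)$:} Given $\varepsilon\ge0$, find strategies $\alpha=(\alpha_1,\alpha_2)$ with delays $h_1,h_2$ such that
\begin{equation}\label{nash}
J_i(\alpha)\le J_i(\alpha_k,v_i)+\varepsilon,\qquad\forall v_i\in\U_i(h_i),\quad i=1,2.
\end{equation}
Such a pair is an {\it $\varepsilon$-equilibrium}. The undelayed game is G$(0,0)$.

\begin{Remark}\label{path}
The players can compute the past state. For a c\`adl\`ag adapted integrand, the Riemann sums along its successive oscillations of size $2^{-l}$ converge a.s.\ to the It\^o integral (Karandikar \cite{Kar}). Apply this to the approximations of \eqref{sde} in which $x$ is frozen on a grid of mesh $2^{-m}$. Their mean square error is $O(2^{-m})$, so they converge a.s. Hence $x(t)$ is a.s.\ equal to a Borel function of $(w,v_1,v_2)|_{[0,t]}$, and this function is the same for all admissible controls.
\end{Remark}

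We say that player $i$ is {\it separated} if
\begin{equation}\label{sep}
b=b^0(t,x,a_i,v_k)+b^1(t,x,\pi_i),
\end{equation}
if $f_1,f_2$ split in the same way, if all the parts satisfy (H), and if one of the following holds.

\smallskip
\noindent{\bf (S1)} The opponent $k$ is a drift player.

\noindent{\bf (S2)} The coordinates of $w$ can be grouped as $(w^0,w^1)$, with $w^0$ nonempty, so that
\[
\sigma\,dw=\sigma^0(t,x,\pi_k)dw^0+\sigma^1(t,x,\pi_i)dw^1,
\]
and the parts $b^1,\sigma^1,f_1^1,f_2^1$ are $1/2$-H\"older in $t$ with constant $K$.
\smallskip

If both hold, we use (S1). Under (S1) we put $w^1=w$ and $\sigma^1=\sigma$, and all terms with $w^0$ or $\sigma^0$ are absent.

\begin{Remark}
A drift player is always separated: take $b^1=0$ and $w^0=w$. Both players are separated for the systems
\begin{align*}
dx&=[b_0(t,x,a_1,a_2)+b_1(t,x,\pi_1)]dt+\sigma(t,x,\pi_1)dw,\\
dx&=b_0(t,x,a_1,a_2)dt+\sum_{i=1}^2[b_i(x,\pi_i)dt+\sigma_i(x,\pi_i)dw_i],
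\end{align*}
where $w=(w_1,w_2)$ in the second one and the running costs have the same form as the drift.
\end{Remark}

\section{Main results}

We first prove four lemmas, which lead to the upper bound, and then give the lower bound. Until the end of the proof of Theorem \ref{upper}, $C$ denotes constants depending only on $K$ and $T$.

Three standard facts about measurability are used. It\^o integrals whose integrands depend measurably on a parameter have jointly Borel versions \cite{StY}. A probability kernel into a standard Borel space can be sampled by a measurable function of its argument and of an independent uniform variable \cite[Lemma 3.22]{Kal}. A continuous function on a compact set has maximizers and minimizers which are Borel in its other variables, and we always select such ones.

The first lemma produces a Brownian motion that is known in advance.

\begin{mylem}\label{ahead}
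Let $\tau=Mh$ with an integer $M\ge3$. Let $\Sigma_s(e,\omega)\in\R^{n\times d}$, $s\in[0,\tau]$, be a Borel functional of a parameter $e$ in a standard Borel space and of a continuous path $\omega$. Suppose that $|\Sigma|\le K$ and that $\Sigma_s$ depends on $\omega$ only through $\omega|_{[0,s]}$. Then there is a Borel map $\Theta$ such that, for every $e$, the process $B=\Theta(e,w)$ has the following properties.

(a) $B$ is a Brownian motion on $[0,\tau]$ in its own filtration.

(b) For $2h\le t\le\tau$, the path $B|_{[0,t]}$ depends only on $e$ and $w|_{[0,t-h]}$.

(c) The random vector
\begin{equation}\label{Delta}
\Delta=\int_{2h}^\tau\Sigma_s(e,B)dw(s)-\int_0^\tau\Sigma_s(e,B)dB(s)
\end{equation}
satisfies $\E\Delta=0$ and $\E|\Delta|^2\le45K^2nh$.
\end{mylem}

\noindent\textit{Proof.} Let $\Lambda=3K^2hI$. As Borel functions of $w(h)$, construct the following independent objects: a vector $G_0\sim N(0,\Lambda)$, uniform variables $\upsilon_0,\upsilon_1,\dots$, and a Brownian path $\tilde w$ on $[0,2h]$. Extend $\tilde w$ to $[0,\tau]$ by the increments of $w$ after time $2h$. For $I_l=[lh,(l+1)h]$ write
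\[
M_l=\int_{I_l}\Sigma_sdB,\qquad R_l=\int_{I_l}\Sigma_sd\tilde w,\qquad V_l=\int_{I_l}\Sigma_s\Sigma_s'ds\le K^2hI,
\]
where $\Sigma_s=\Sigma_s(e,B)$. Put $R_{-1}=0$ and $V_{-1}=0$.

We construct $B|_{[0,lh]}$ and a vector $G_l$ by induction, with these two properties:
\begin{itemize}
\item they are Borel functions of $e,G_0,\upsilon_0,\dots,\upsilon_{l-1}$ and $\tilde w|_{[0,(l-1)^+h]}$;
\item $B|_{[0,lh]}$ is a Brownian motion, and conditionally on it $G_l\sim N(0,\Lambda-V_{l-1})$.
\end{itemize}
Both hold for $l=0$. Assume them for $l$. Fix $B|_{[0,lh]}$, and regard $M_l,V_l$ as functions of the increment path $\omega$ on $I_l$. Let $\mathbf W$ be Wiener measure on such paths. The bounded exponential martingale gives
\[
\int\exp\Big(\mathrm{i}\xi'M_l+\frac12\xi'V_l\xi\Big)d\mathbf W=1,\qquad\xi\in\R^n.
\]
Multiply by $\exp(-\frac12\xi'(\Lambda-V_{l-1})\xi)$ and invert the Fourier transform. Since $\Lambda-V_{l-1}-V_l\ge K^2hI$, we get for almost every history
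\begin{equation}\label{heat}
\int\varphi_{\Lambda-V_{l-1}-V_l}(z-M_l)\,d\mathbf W=\varphi_{\Lambda-V_{l-1}}(z),\qquad z\in\R^n.
\end{equation}
We may therefore use $\upsilon_l$ to draw the increments of $B$ on $I_l$ from the probability measure
\[
\frac{\varphi_{\Lambda-V_{l-1}-V_l(\omega)}(G_l-M_l(\omega))}{\varphi_{\Lambda-V_{l-1}}(G_l)}\,\mathbf W(d\omega).
\]
On the null set where its mass is not one, we use $\mathbf W$. Given the history, the pair $(\omega,G_l)$ now has the law $\mathbf W(d\omega)\varphi_{\Lambda-V_{l-1}-V_l}(z-M_l)dz$. Thus $B|_{[0,(l+1)h]}$ is a Brownian motion, and conditionally on it $G_l-M_l\sim N(0,\Lambda-V_{l-1}-V_l)$.

The increments of $\tilde w$ on $I_{l-1}$ have not been used so far. Hence, given $B|_{[0,(l+1)h]}$ and $G_l$, the vector $R_{l-1}$ has the law $N(0,V_{l-1})$. Therefore
\[
G_{l+1}:=G_l-M_l+R_{l-1}
\]
has the conditional law $N(0,\Lambda-V_l)$. This closes the induction and proves (a).

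For $l\ge2$, the path $B|_{[0,(l+1)h]}$ depends only on $e$ and $w|_{[0,(l-1)h]}$. This gives (b), and shows that the first integral in \eqref{Delta} is an It\^o integral. Summing the recursion yields
\[
\Delta=G_M-G_0+R_{M-1}-R_0-R_1.
\]
All five terms are centred, $\E|G_l|^2\le3K^2nh$ and $\E|R_l|^2\le K^2h$. This proves (c). $\hfill\qedsymbol$

\smallskip
The second lemma is the estimate behind extremal shift, when the direction of aim is one step old.

\begin{mylem}\label{aim}
Suppose that $D_{-1}=D_0=0$, and that $|D_{j+1}-D_j|\le2K\tau$ and $D_{j-1}'(D_{j+1}-D_j)\le0$ for $j\ge0$. Then $|D_j|^2\le12K^2j\tau^2$.
\end{mylem}

\noindent\textit{Proof.} We have
\[
|D_{j+1}|^2-|D_j|^2\le2(D_j-D_{j-1})'(D_{j+1}-D_j)+|D_{j+1}-D_j|^2\le12K^2\tau^2.
\]
Summing over $j$ gives the claim. $\hfill\qedsymbol$

\smallskip
We now fix the setting of the next two lemmas. Append $\int f_1dt$ and $\int f_2dt$ to the state. This changes $n$ and $K$ by bounded factors and preserves separation, so we may assume $f_1=f_2=0$. Let $h>0$ and $\tau=Mh$ satisfy
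\begin{equation}\label{scale}
M\in\mathbb N,\quad M\ge3,\quad\tau\le1,\quad nh\le3\tau^2.
\end{equation}
Put $t_j=j\tau$, $P_j=[t_j,t_{j+1})$ and $L=\lfloor T/\tau\rfloor$. We call $[t_j,t_j+2h)$ the {\it idle part} of $P_j$. For a state process we write $x_j=x(t_j)$ and $x_{-1}=x_0$. For a noise $B$ we write $B^{(j)}$ for its increment path on $P_j$. Fix actions $u_i^\circ=(a_i^\circ,\pi_i^\circ)$. All the controls constructed below equal $u_i^\circ$ on $[t_L,T]$.

Suppose that an It\^o process $r$, in any filtration, starts from zero and has drift and diffusion coefficients bounded by $\Xi(s)$. Then Doob's inequality gives
\begin{equation}\label{doob}
\E\sup_{s\le t}|r(s)|^2\le C\int_0^t\E\,\Xi(s)^2ds.
\end{equation}
In particular, the increment of a state process over a time at most $2\tau$ has second moment at most $C\tau$.

The next lemma reproduces the play of a pair of strategies with delayed controls.

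\begin{mylem}\label{coop}
Let both players be separated, and let $\alpha$ be a pair of strategies. There exist a process $\bar B$ and admissible controls $\bar u_i=(\bar a_i,\bar\pi_i)$ with the following properties.

(a) $\bar B^{(j)}$ is an $\F_{t_{j+1}}$-measurable Brownian path independent of $\F_{t_j}$.

(b) As functionals of $w$, the controls $\bar\pi_i$ have delay $h$ and the controls $\bar a_i$ have delay $\tau$.

(c) Let $\bar x$ be the state generated by $\bar u$, and let $\bar y$ be the state generated by $\alpha$ with noise $\bar B$. Then $\E\max_{j\le L}|\bar x_j-\bar y_j|^2\le C\tau$.
\end{mylem}

\noindent\textit{Proof.} Write $a=(a_1,a_2)$ and $\pi=(\pi_1,\pi_2)$. Let $(a^*,\pi^*)$ be the controls generated by $\alpha$ with noise $\bar B$. They are nonanticipative Borel functionals of $\bar B$.

Suppose that everything is defined up to time $t_j$. Apply Lemma \ref{ahead} on $P_j$ with
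\[
e=w|_{[0,t_j]},\qquad\Sigma_s=\sigma(s,\bar x_{j-1},\pi^*(s)).
\]
Put $\bar B^{(j)}=\Theta(e,w^{(j)})$, and let $\Delta_j$ be the error \eqref{Delta}. Let $\bar\pi=\pi^\circ$ on the idle part and $\bar\pi=\pi^*$ on the rest of $P_j$. Starting from $D_{-1}=D_0=0$, define
\begin{align*}
\bar a(s)&\in\argmin_aD_{j-1}'b(s,\bar x_{j-1},a,\pi^\circ),\qquad s\in P_j,\\
D_{j+1}&=D_j+\int_{P_j}\big[b(s,\bar x_{j-1},\bar a,\pi^\circ)-b(s,\bar x_{j-1},a^*,\pi^\circ)\big]ds.
\end{align*}
Property (a) follows from Lemma \ref{ahead}(a). Property (b) follows from Lemma \ref{ahead}(b), because $D_{j-1}$ and $\bar x_{j-1}$ depend only on $w|_{[0,t_{j-1}]}$.

Since both players are separated, the last integrand does not change when $\pi^\circ$ is replaced by $\pi^*(s)$. Freezing the state at $\bar x_{j-1}$ in the equations for $\bar x$ and $\bar y$, we obtain
\[
\bar x_m-\bar y_m=D_m+\sum_{j<m}\Delta_j+r(t_m)-r^*(t_m).
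\]
Here $r$ is an It\^o process for $\{\F_t\}$, whose coefficients on $P_j$ are bounded by $C|\bar x(s)-\bar x_{j-1}|+C\mathbf 1_{\rm idle}(s)$. The process $r^*$ is an It\^o process for the filtration $\F_{t_j}\vee\sigma(\bar B|_{[0,s]})$, $s\in P_j$, with coefficients bounded by $C|\bar y(s)-\bar x_{j-1}|$.

Lemma \ref{aim} gives $|D_m|^2\le C\tau$. The $\Delta_j$ are martingale differences with total variance at most $Cnh/\tau\le C\tau$. The idle parts have total length at most $Ch/\tau\le C\tau$. By \eqref{doob},
\[
\E\max_{j\le m}|\bar x_j-\bar y_j|^2\le C\tau+C\tau\sum_{j<m}\E|\bar x_j-\bar y_j|^2.
\]
The discrete Gronwall inequality gives (c). $\hfill\qedsymbol$

\smallskip
It remains to answer a deviation $v_i=(a_i,\pi_i)$. We treat two situations together.

\smallskip
\noindent{\bf (A)} Only a strategy $\alpha_k$ is given. We put $\bar u_k=u_k^\circ$ and $\nu=0$.

\noindent{\bf (B)} We are in the setting of Lemma \ref{coop}. We let $\nu$ be the first $j\le L$ such that $v_i\ne\bar u_i$ on a subset of $[0,t_j]$ of positive measure, and $\nu=L$ if there is none.
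\smallskip

In both cases $\nu$ is a stopping time for $\{\F_{t_j}\}$.

\begin{mylem}\label{track}
Let player $i$ be separated. In both situations there is a strategy $\tilde\alpha_k$, with delay $\tau$ under (S1) and delay $h$ under (S2), which has the following properties.

(a) In situation (B), it answers $\bar u_i$ by $\bar u_k$.

(b) Let $v_i\in\U_i(0)$, and let $x$ be the state generated by $(\tilde\alpha_k,v_i)$. Then there is a random vector $y_L$ with $\E|x_L-y_L|^2\le C\tau$, whose law is a mixture of the laws at time $t_L$ of states generated by $(\alpha_k,\tilde v_i)$ with $\tilde v_i\in\U_i(0)$.
\end{mylem}

\noindent\textit{Proof.} Let $\iota=0$ under (S1) and $\iota=1$ under (S2). There are three steps.

{\it Step 1. The strategy.} Player $k$ maintains a virtual play $(B,u_i^*,u_k^*)$ which always satisfies
\begin{equation}\label{virt}
u_k^*=\alpha_k(B,u_i^*).
\end{equation}
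On $P_j$ with $j<\nu$, it is the virtual play of Lemma \ref{coop}. On $P_\nu$ we put $u_i^*=u_i^\circ$, and we let $B^{(\nu)}$ be a Brownian path obtained as a Borel function of one coordinate of $w^{(\nu)}$. Under (S2) this coordinate is taken from $w^0$. In the real game, player $k$ uses $\bar u_k$ on every $P_j$ with $j\le\nu$.

Put $D_\nu=D_{\nu+1}=0$. For $j>\nu$ and $s\in P_j$, define
\begin{equation}\label{replay}
\begin{aligned}
&(B^1)^{(j)}=(w^1)^{(j-\iota)},\qquad\pi_i^*(s)=\pi_i(s-\iota\tau),\\
&a_i^*(s)\in\argmax_{a\in A_i}D_{j-1}'b^0(s,x_{j-1},a,u_k^*(s)).
\end{aligned}
\end{equation}
For any given path $B$, the relations \eqref{virt} and \eqref{replay} are solved successively on intervals of length $h'$. The solution is Borel and nonanticipative in $B$.

Under (S1) we have $B=B^1$, so the virtual play is now defined. On $P_j$, player $k$ uses
\[
\hat u_k(s)\in\argmin_{u\in U_k}\max_{a\in A_i}D_{j-1}'b^0(s,x_{j-1},a,u),
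\]
and we put $\Delta_j=0$.

Under (S2), apply Lemma \ref{ahead} to the noise $w^0$ on $P_j$, with
\[
e=(w,v_i)|_{[0,t_j]},\qquad\Sigma_s=\sigma^0(s,x_{j-1},\pi_k^*(s)).
\]
This is possible because $e$ determines $B^1$ and $\pi_i^*$ on all of $P_j$. The lemma defines $(B^0)^{(j)}$ and an error $\Delta_j$. Put $\hat u_k=u_k^*$. Player $k$ uses $u_k^\circ$ on the idle part and $\hat u_k$ on the rest of $P_j$.

In both cases set
\[
D_{j+1}=D_j+\int_{P_j}\big[b^0(s,x_{j-1},a_i,\hat u_k)-b^0(s,x_{j-1},a_i^*,u_k^*)\big]ds.
\]
The integrand has a nonpositive inner product with $D_{j-1}$. Under (S2) this is the definition of $a_i^*$. Under (S1), the product with the first term is at most the min-max value, and the product with the second term is at least that value. Lemma \ref{aim} gives $|D_j|^2\le C\tau$.

The event $\{j>\nu\}$ and the vectors $D_{j-1},x_{j-1}$ are determined by $(w,v_i)|_{[0,t_{j-1}]}$, where $x_{j-1}$ is computed as in Remark \ref{path}. Together with Lemmas \ref{ahead}(b) and \ref{coop}(b), this gives the stated delays. Property (a) is clear.

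{\it Step 2. The virtual deviation is legitimate.} Fix $v_i$, and regard it as a nonanticipative functional of $w$. Define
\[
E_j=\begin{cases}w|_{[0,t_j]},&j\le\nu,\\ \big(w^0|_{[0,t_j]},\,w^1|_{[0,t_{j-\iota}]}\big),&j>\nu.\end{cases}
\]
By construction, $E_j$ determines $E_{j-1}$, the virtual play on $[0,t_j]$, and which of $j<\nu$, $j=\nu$, $j>\nu$ holds. In the last case it also determines $x_{j-1}$, $x_{j-\iota}$ and $D_{j-1}$.

We claim that $B^{(j)}$ is a Brownian path independent of $E_j$. On $\{j\le\nu\}$, and also under (S1), it is Brownian conditionally on $\F_{t_j}$. Now assume (S2), and work on $\{j>\nu\}\in\F_{t_{j-1}}$. The path $(B^1)^{(j)}=(w^1)^{(j-1)}$ is Brownian conditionally on $E_j$. The path $(B^0)^{(j)}$ is Brownian conditionally on $\F_{t_j}$, and both $E_j$ and $(B^1)^{(j)}$ are $\F_{t_j}$-measurable. This proves the claim.

On $P_j$, the control $u_i^*$ is a Borel function of $(E_j,B^{(j)})$ which is nonanticipative in $B^{(j)}$. For $\pi_i^*$ and $j>\nu$, this holds because $E_j$ and $B^1|_{[t_j,s]}$ determine $w|_{[0,s-\iota\tau]}$. The other cases are immediate. Thus $B$ is a Brownian motion for the filtration
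\[
\mathcal H_s=\sigma(E_j,B|_{[0,s]}),\qquad s\in P_j,
\]
and $u^*$ is adapted to it. Let $y$ solve \eqref{sde} with noise $B$ and controls $u^*$.

To identify the law of $y$, take independent uniform variables $\upsilon=(\upsilon_j)$, independent of $w$. Construct $\tilde E_{j+1}$ from $(\tilde E_j,w^{(j)},\upsilon_j)$ by sampling the conditional law of $E_{j+1}$ given $(E_j,B^{(j)})$. By the claim, $(\tilde E_j,w^{(j)})_j$ has the same law as $(E_j,B^{(j)})_j$. For almost every fixed $\upsilon$, the functionals defining $u_i^*$, evaluated at $(\tilde E_j,w^{(j)})$, give a control $v_i^\upsilon\in\U_i(0)$. By \eqref{virt}, the law of $y$ is the mixture over $\upsilon$ of the laws of the states generated by $(\alpha_k,v_i^\upsilon)$.

This step used only the measurability of the vectors $x_j$. It shows in particular that $\pi_k^*$ is a.s.\ c\`adl\`ag. So the real control of player $k$ is admissible, and Remark \ref{path} does give the real state.

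{\it Step 3. The error.} Put $z_j=x_j-y_j$. Fix $\ell<L$ with $\mathbf P(\nu=\ell)>0$, and write $\E_\ell=\E[\,\cdot\,|\nu=\ell]$. The conditioning event belongs to both $\F_{t_\ell}$ and $\mathcal H_{t_\ell}$. Let
\[
N_j=\int_{P_j}b^1(s,x_j,\pi_i)ds+\int_{P_j}\sigma^1(s,x_j,\pi_i)dw^1.
\]
By \eqref{replay}, for $j>\ell$ we also have
\[
N_{j-\iota}=\int_{P_j}b^1(s-\iota\tau,x_{j-\iota},\pi_i^*)ds+\int_{P_j}\sigma^1(s-\iota\tau,x_{j-\iota},\pi_i^*)dB^1.
\]
Here and for $\int\Sigma\,dB^0$ we use that an It\^o integral is unchanged under an enlargement of the filtration in which the integrator remains Brownian. For $j>\ell$ write
\begin{align*}
x_{j+1}-x_j&=\int_{P_j}b^0(s,x_{j-1},a_i,\hat u_k)ds+\int_{t_j+2h}^{t_{j+1}}\Sigma_sdw^0+N_j+\int_{P_j}dr,\\
y_{j+1}-y_j&=\int_{P_j}b^0(s,x_{j-1},a_i^*,u_k^*)ds+\int_{P_j}\Sigma_sdB^0+N_{j-\iota}+\int_{P_j}dr^*,
\end{align*}
with $r(t_{\ell+1})=r^*(t_{\ell+1})=0$. The remainders $r$ and $r^*$ are It\^o processes for $\{\F_s\}$ and $\{\mathcal H_s\}$ respectively. On $P_j$ their coefficients are bounded, respectively, by
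\begin{gather*}
C\big(|x(s)-x_{j-1}|+|x(s)-x_j|+\mathbf 1_{\rm idle}(s)\big),\\
C\big(|y(s)-x_{j-1}|+|y(s)-x_{j-\iota}|+\sqrt\tau\big).
\end{gather*}
The term $\sqrt\tau$ comes from the H\"older condition in (S2). Summing over $j$, we get for $m>\ell$
\[
z_m=z_{\ell+1}+D_m+\sum_{\ell<j<m}\Delta_j+\iota(N_{m-1}-N_\ell)+r(t_m)-r^*(t_m).
\]
We have $\E_\ell|z_{\ell+1}-z_\ell|^2\le C\tau$, and $\E_\ell|N_j|^2\le C\tau$ for $j\ge\ell$. The other terms are estimated as in Lemma \ref{coop}. Hence
\[
\E_\ell|z_m|^2\le C\E_\ell|z_\ell|^2+C\tau+C\tau\sum_{\ell<j<m}\E_\ell|z_j|^2.
\]
Apply Gronwall's inequality and average over $\ell$, the case $\ell=L$ being trivial. This gives $\E|z_L|^2\le C\E|z_\nu|^2+C\tau$.

In situation (A), $z_\nu=0$. In situation (B), consider the stopping time
\[
\vartheta=t_L\wedge\inf\Big\{t:\int_0^t|v_i-\bar u_i|ds>0\Big\}.
\]
We have $x=\bar x$ on $[0,\vartheta]$ and $\vartheta\le t_\nu\le\vartheta+\tau$, so $\E|x_\nu-\bar x_\nu|^2\le C\tau$. Moreover $y_\nu=\bar y_\nu$. Lemma \ref{coop}(c) now gives $\E|z_\nu|^2\le C\tau$. $\hfill\qedsymbol$

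\smallskip
We can now state the upper bound. For $h_1,h_2>0$, let
\begin{equation}
\varrho_i=\begin{cases}h_i^{1/2},&\text{if player $i$ is a drift player},\\ (nh_i)^{1/4},&\text{otherwise}.\end{cases}
\end{equation}

\begin{mythm}\label{upper}
Assume (H). There is a constant $C=C(K,T)$ for which the following hold.

(i) Let both players be separated, and let $\alpha$ be an $\varepsilon$-equilibrium of G$(0,0)$. Then G$(h_1,h_2)$ has an $(\varepsilon+C\varrho_1+C\varrho_2)$-equilibrium $\tilde\alpha$ with
\[
|J_i(\tilde\alpha)-J_i(\alpha)|\le C(\varrho_1+\varrho_2),\qquad i=1,2.
\]
The equilibrium inequalities for $\tilde\alpha$ hold even against undelayed deviations $v_i\in\U_i(0)$.

(ii) Let player $i$ be separated, with no condition on player $k$. For every strategy $\alpha_k$ there is a strategy $\tilde\alpha_k$ with delay $h_k$ such that
\[
\sup_{v_i\in\U_i(0)}J_k(\tilde\alpha_k,v_i)\le\sup_{v_i\in\U_i(0)}J_k(\alpha_k,v_i)+C\varrho_k.
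\]
\end{mythm}

\noindent\textit{Proof.} Let $\varrho=\max(\varrho_1,\varrho_2)$ in (i), and $\varrho=\varrho_k$ in (ii). In every play, the cost of each player lies within $C$ of his terminal cost at $x_0$. So constant strategies suffice if $\varrho>1/2$. Otherwise put
\[
h=\varrho^4/n,\qquad\tau=h\lceil\varrho^2/h\rceil\in[\varrho^2,2\varrho^2].
\]
Then \eqref{scale} holds for the enlarged state, whose dimension is $n+2\le3n$. The delay required of a drift player is at most $\tau$, and the delay required of any other player is at most $h$. Hence the strategies of Lemma \ref{track} have the required delays. Also, in any play, evaluating the terminal cost at $t_L$ instead of $T$ changes its expectation by at most $C\sqrt\tau$.

For (i), let each player use the strategy of Lemma \ref{track} in situation (B). By part (a) of that lemma, the outcome is $(\bar u_1,\bar u_2)$. Since $\bar B$ is a Brownian motion, Lemma \ref{coop}(c) gives $|J_i(\tilde\alpha)-J_i(\alpha)|\le C\sqrt\tau$. For $v_i\in\U_i(0)$, Lemma \ref{track}(b) and \eqref{nash} give
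\begin{align*}
J_i(\tilde\alpha_k,v_i)&\ge\E g_i(y_L)-C\sqrt\tau\\
&\ge\inf_{\tilde v_i\in\U_i(0)}J_i(\alpha_k,\tilde v_i)-C\sqrt\tau\ge J_i(\alpha)-\varepsilon-C\sqrt\tau.
\end{align*}
This proves (i). For (ii), use situation (A). Then $J_k(\tilde\alpha_k,v_i)\le\E g_k(y_L)+C\sqrt\tau$, and $\E g_k(y_L)\le\sup_{\tilde v_i}J_k(\alpha_k,\tilde v_i)+C\sqrt\tau$. $\hfill\qedsymbol$

\begin{Remark}
Since a drift player is always separated, part (ii) applies to every system $dx=b(t,x,v_1,v_2)dt+\sigma(t,x,v_1)dw$ satisfying (H), with $\pi_1=v_1$. It bounds the loss caused by delay in robust control against a fully informed disturbance in the drift.
\end{Remark}

The second theorem shows that the fourth root, the dependence on $n$, and the relation between the two delays are all exact.

\begin{mythm}\label{lower}
There are absolute constants $K,c>0$ with the following property. Let $n\ge5$, $0<h_1\le c/n$ and $0<h_2\le1$. Then there is a game in $\R^n$ satisfying (H), with $T=2$, $d=2$ and $J_2=-J_1$, in which both players are separated, player 2 is a drift player, and the following hold.

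(i) G$(0,0)$ has an exact equilibrium with $J_1=J_2=0$.

(ii) Every $\varepsilon$-equilibrium $\alpha$ of G$(h_1,h_2)$ satisfies
\[
\varepsilon+|J_1(\alpha)|\ge c\big[(nh_1)^{1/4}+h_2^{1/2}\big].
\]

(iii) If $h_2\le c\sqrt{nh_1}$, then every strategy $\alpha_1$ with delay $h_1$ satisfies
\[
\sup_{v_2\in\U_2(h_2)}J_1(\alpha_1,v_2)\ge c(nh_1)^{1/4}.
\]
\end{mythm}

The idea is to make player 1 steer a planar martingale through a fine array of obstacles which blocks every straight line. He can do this by feedback, but not blindly. A Lipschitz running cost cannot penalize such small obstacles strongly enough. A drift game in an auxiliary variable does so instead.

\smallskip
\noindent\textit{Proof.} All constants in this proof are absolute. Put $h=h_1$, $m=\lfloor(n-1)/4\rfloor\ge n/8$ and $\delta=(mh)^{1/4}$. Two small constants $\theta,\kappa\in(0,1/2)$ will be fixed in Step 3, and $\delta$ is small when $c$ is small. There are four steps.

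{\it Step 1. The game.} Take a triangular lattice of side one in $\R^2$, placed so that the origin is the centre of a triangle. Let $\eta\ge0$ be smooth, periodic under the lattice, and positive exactly on the open discs of radius $0.44$ around the lattice points.

Every line meets $\{\eta>0\}$. Indeed, the projection of the lattice on the normal to the line is either dense or a progression with step at most $\sqrt3/2$, and $\sqrt3/4<0.44$. The support of a nonconstant Gaussian vector contains a line. By periodicity and compactness,
\begin{equation}\label{c0}
c_0:=\min\big\{\E\eta(z+Z):\ z\in\R^2,\ Z\sim N(0,\Gamma),\ 1/4\le\tr\Gamma\le1/2\big\}>0.
\end{equation}

Next we define a function of $(\xi,\zeta)\in\R^2\times\R^2$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ for $|\xi|,|\zeta|\le3$. Let $\phi\ge0$ be smooth, with $\phi(\xi)=0$ for $|\xi|\le1$ and $\phi(\xi)=|\xi|$ for $|\xi|\ge2$. Put $K_0=6+\sup|\chi\,\xi'\zeta|\ge15$ and
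\[
G(\xi,\zeta)=\chi(\xi,\zeta)\,\xi'\zeta-K_0\phi(\xi)-K_0\phi(\zeta).
\]
The derivatives of $G$ of orders one to three are bounded, and $G=\xi'\zeta$ on $O=\{|\xi|<1,|\zeta|<1\}$. Using $\phi(\xi)\ge(|\xi|-2)^+$ and $3|\zeta|-K_0\phi(\zeta)\le6$, we obtain
\begin{align}
G(\xi,\zeta)&\le\xi'\zeta&&\text{if }|\xi|\le3,\label{G1}\\
G(\xi,\zeta)-p'\zeta&\le K_0(3-|\xi|)&&\text{if }|p|\le3.\label{G2}
\end{align}

The noise acts in short bursts. Let $N=\lfloor\theta/\delta^2\rfloor$, so that $\theta/2\le N\delta^2\le\theta$ for small $\delta$. For $1\le r\le m$, put $s_j^r=1+(r-1)h+j\delta^2$. Let
\[
\lambda_r(t)=\sin\big(\pi(t-s_j^r)/h\big)\quad\text{on }[s_j^r,s_j^r+h],\quad0\le j<N,
\]
and let $\lambda_r=0$ elsewhere. Since $mh=\delta^4\le\delta^2$, at most one $\lambda_r$ is nonzero at any time.

Let $R=\|DG\|_\infty+3$. For each $r$, player 1 chooses $p^r\in\R^2$ with $|p^r|\le R$. As his volatility control he chooses symmetric $2\times2$ matrices $S^r\ge0$ of trace one. Player 2 chooses $q^r\in\R^2$ with $|q^r|\le R$, and a number $o\in[0,1]$. Define
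\[
\beta(p,q)=\int_0^1(\nabla\eta)\Big(\frac{p+s(q-p)}\delta\Big)ds.
\]
Let $\lambda_0\ge0$ be a fixed continuous function, supported in $[0,1/2]$, with integral one. Starting from zero, consider
\begin{equation}
d\gamma=\lambda_0\,o\,dt,\qquad d\xi^r=\frac{\sqrt m}\delta\gamma\lambda_rS^rdw,\qquad d\zeta^r=\frac\gamma\delta\beta(p^r,q^r)dt.
\end{equation}
The cost is $J_1=\frac\delta m\sum_rJ^r$, where
\begin{equation}\label{Jr}
J^r=\E\bigg[\int_0^T\gamma\,\eta(p^r/\delta)dt-\int_0^T(p^r)'d\zeta^r+G(\xi^r(T),\zeta^r(T))\bigg].
\end{equation}
We have $\eta(q/\delta)-\eta(p/\delta)=(q-p)'\beta(p,q)/\delta$. Hence {\it formula \eqref{Jr} remains true with $q^r$ in place of $p^r$}.

The state $x$ consists of $\gamma$ and the vectors $\delta m^{-1/2}(\xi^r,\zeta^r)$, with constant coordinates added to reach dimension $n$. Since $\gamma$ stays in $[0,1]$, we may truncate it in the coefficients. In these coordinates $|\sigma|\le1$, and the drift blocks are $m^{-1/2}\gamma\beta$. The running cost is the average over $r$ of $\gamma[\delta\eta(p^r/\delta)-(p^r)'\beta]$. The terminal cost has Lipschitz constant at most $\|DG\|_\infty$. Thus (H) holds with an absolute $K$. Player 2 is a drift player, and player 1 is separated by (S1).

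{\it Step 2. The undelayed equilibrium.} For a lattice point $z_0$, let $\mathsf S(z)$ be the orthogonal projection on $(z-z_0)^\perp$ when $0.42\le|z-z_0|\le0.46$. By convex interpolation with $I/2$, extend $\mathsf S$ to a smooth periodic field of nonnegative symmetric matrices of trace one. Let player 1 use
\[
S^r(t)=\mathsf S(\xi^r(t)/\delta),\qquad p^r(t)=\xi^r(t\wedge\vartheta^r),\qquad\vartheta^r=\inf\{t:|\xi^r(t)|=3\}.
\]
The equation for $\xi^r$ then has Lipschitz coefficients. Its solution vanishes on $[0,1]$, and afterwards it is a nonanticipative functional of $w$ and $\gamma(1/2)$. So this is a strategy.

Let player 2 use any admissible control, and drop the index $r$. While $\xi/\delta$ is in the annulus around $z_0$, the process $|\xi/\delta-z_0|^2$ has no martingale part and is nondecreasing. The initial distance to the lattice is $1/\sqrt3>0.46$. Hence $\xi/\delta$ never enters $\{\eta>0\}$, and $\eta(p/\delta)\equiv0$.

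The process $p$ is a bounded martingale, and $\zeta$ is bounded and absolutely continuous. So $\E\int_0^Tp'd\zeta=\E[p(T)'\zeta(T)]$. By \eqref{G1}, \eqref{G2} and Jensen's inequality,
\[
J^r=\E\big[G(\xi(T),\zeta(T))-p(T)'\zeta(T)\big]\le K_0\E\big[(3-|\xi(T)|)\mathbf 1_{\{\vartheta\le T\}}\big]\le0.
\]
On the other hand, if player 2 uses $o\equiv0$, then $\gamma\equiv0$ and $J_1=0$ whatever player 1 does. These two strategies form an equilibrium with zero costs.

{\it Step 3. The loss under delay.} Fix a smooth function $\psi$ on $\R^4$ with
\[
\psi\le c_0/2,\qquad\psi(0)=c_0/2,\qquad\psi=-\|D^2G\|_\infty-1\ \text{ outside }O.
\]
We require $\theta\|D\psi\|_\infty\le1$. The constants $C$ below do not depend on $\theta$ or $\kappa$. For each $r$, which we again omit, put
\begin{gather*}
\mu(t)=\min\{N\delta^2,(s_N-t)^+\},\qquad\Psi(t,\cdot)=G+\mu(t)\psi,\\
Q(t)=\nabla_\zeta\Psi(t,\xi(t),\zeta(t)).
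\end{gather*}
Let $\alpha_1$ have delay $h$. Player 2 uses $o\equiv1$ and $q(t)=Q((t-\kappa\delta^2)^+)$, so that $|q|\le R$. Solving step by step against $\alpha_1$, we obtain a control in $\U_2(\kappa\delta^2)$, and $\gamma=1$ on $[1/2,T]$.

Apply It\^o's formula to $\Psi$, and use \eqref{Jr} with $q$ in place of $p$. Since
\[
\eta(q/\delta)+(Q-q)'\beta/\delta\ge\eta(Q/\delta)-C|Q-q|/\delta,
\]
we obtain
\begin{equation}\label{ver}
J^r\ge\frac{\theta c_0}4+\E\int_0^TF(t)dt-\frac C\delta\E\int_0^T|Q-q|dt,
\end{equation}
where
\[
F=\dot\mu\,\psi(\xi,\zeta)+\frac m{2\delta^2}\lambda_r^2\tr\big(S^2D_\xi^2\Psi\big)+\gamma\,\eta(Q/\delta).
\]

Consider first the last term of \eqref{ver}. Over a time $\kappa\delta^2$, both $\mu$ and $\zeta$ change by at most $C\kappa\delta$. The increment of $\xi$ over $[t-\kappa\delta^2,t]$ vanishes unless this interval meets a burst of $\lambda_r$. In that case its expected norm is at most $C\delta$. The set of such $t$ has measure at most $N(\kappa\delta^2+h)\le\kappa+\delta^2$. Therefore
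\begin{equation}\label{lag}
\frac1\delta\E\int_0^T|Q-q|dt\le C(\kappa+\delta^2).
\end{equation}

Outside $[s_0,s_N]$ we have $F\ge0$. Fix $j<N$, and put
\[
Y_j=(\xi,\zeta)(s_j),\qquad\bar F_j=\delta^{-2}\E\bigg[\int_{s_j}^{s_{j+1}}Fdt\,\bigg|\,\F_{s_j}\bigg].
\]
On $[s_j,s_{j+1}]$ we have $\dot\mu=-1$ and $\int m\delta^{-2}\lambda_r^2dt=\delta^2/2$. Moreover,
\[
\E\Big[\sup_{s_j\le t\le s_{j+1}}|(\xi,\zeta)(t)-Y_j|^2\,\Big|\,\F_{s_j}\Big]\le C\delta^2.
\]
It follows that
\begin{equation}\label{round}
\begin{aligned}
\bar F_j\ge{}&-\psi(Y_j)-|D_\xi^2G(Y_j)|-C(\theta+\delta)\\
&+\delta^{-2}\int_{s_j}^{s_{j+1}}\E\big[\eta(Q(t)/\delta)\,\big|\,\F_{s_j}\big]dt.
\end{aligned}
\end{equation}
If $Y_j\notin O$, this gives $\bar F_j\ge1-C(\theta+\delta)$.

Now let $Y_j\in O$. At this point $D_\xi^2G=D_\zeta^2G=0$ and $D_\xi\nabla_\zeta G=I$. Put $Z=(\xi(s_j+h)-\xi(s_j))/\delta$. Taylor's formula gives, for $s_j+h\le t\le s_{j+1}$,
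\[
\E\big[|Q(t)-Q(s_j)-\delta Z|\,\big|\,\F_{s_j}\big]\le C\delta(\theta+\delta).
\]
Here we use the delay of player 1: his control $S$ on $[s_j,s_j+h]$ is $\F_{s_j}$-measurable. So, conditionally on $\F_{s_j}$, the vector $Z$ is centred Gaussian with covariance
\[
\Gamma=\frac1h\int_{s_j}^{s_j+h}\lambda_r^2S^2dt.
\]
Since $1/2\le\tr S^2\le1$, we have $1/4\le\tr\Gamma\le1/2$. By \eqref{c0} and $h\le\delta^4$, the last term of \eqref{round} is at least $c_0-C(\theta+\delta)$. Hence $\bar F_j\ge c_0/2-C(\theta+\delta)$.

Fix $\theta$ so small that $\bar F_j\ge0$ in both cases for all small $\delta$. Then fix $\kappa$, and finally an upper bound for $\delta$, so small that \eqref{ver} and \eqref{lag} give $J^r\ge\theta c_0/8$ for every $r$. We have proved that every $\alpha_1$ with delay $h_1$ satisfies
\begin{equation}\label{loss}
\sup_{v_2\in\U_2(\kappa\delta^2)}J_1(\alpha_1,v_2)\ge\theta c_0\delta/8.
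\end{equation}

{\it Step 4. Conclusion.} If $h_2\le\kappa\delta^2$, we use the game above. Step 2 gives (i), and \eqref{loss} gives (iii). The inequality \eqref{nash} for player 2 gives $J_1(\alpha)+\varepsilon\ge\theta c_0\delta/8$. This implies (ii), because $h_2^{1/2}\le\delta$ and $\delta^4\ge nh_1/8$.

If $h_2>\kappa\delta^2$, then (iii) is void for $c\le\kappa/\sqrt8$. We take instead the game in which the first state coordinate is a scalar Brownian motion $x^1$, player 1 has no influence, $A_2=[-1,1]$, and
\[
J_2=-J_1=\E\int_0^2|a_2(t)-\sin x^1(t)|dt.
\]
Clearly (i) holds. For a standard normal variable $Z$ and any numbers $a,z$, symmetry gives
\[
\E|a-\sin(z+\sqrt{h_2}Z)|\ge|\cos z|\,\E|\sin(\sqrt{h_2}Z)|.
\]
Conditioning on $\F_{t-h_2}$ for $t\in[1,2]$, we see that $J_2$ is at least a constant times $h_2^{1/2}$ on $\U_2(h_2)$. Since $h_2^{1/2}>\sqrt\kappa\,\delta$, this implies (ii). $\hfill\qedsymbol$

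\begin{Remark}
The bursts make the coefficients vary quickly in time, but the fourth root also occurs in autonomous games. Take $m=1$ and $\gamma\equiv1$, and let player 2 choose the factor $\lambda_1\in[0,1]$ himself. Then $b,\sigma,f_1$ depend on the controls only. The instantaneous feedback of Step 2 still guarantees $J_1\le0$. The bound \eqref{loss} still holds, because player 2 can follow the schedule of Step 1. In this variant player 2 is no longer separated.
\end{Remark}

\section{Concluding remarks}

For games with bounded Lipschitz coefficients and separated players, every undelayed equilibrium has a delayed approximate counterpart. Each player contributes an error of order $(nh_i)^{1/4}$ if he controls the volatility, and $h_i^{1/2}$ if he does not. With one player of each kind these orders are exact in the worst case. An opponent whose delay is as large as $c\sqrt{nh_1}$ can already inflict the full loss. The equilibria we construct rely on delayed observation of the opponent's control and on threats. They need not be open-loop or subgame perfect.

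Several questions are not settled here. The games in Theorem \ref{lower} depend on the delays, although $K$ and $T$ do not, and we have not exhibited one game which attains the order for all small delays. We have not determined the best exponent when all coefficients are uniformly $1/2$-H\"older in time, nor for Theorem \ref{upper}(i) when both players control the volatility. Finally, the replay \eqref{replay} needs the two volatility controls to act on independent noises, so a common controlled noise as in \cite{YS} requires a different argument.

\end{document}
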